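# A High-Dimensional Limit of the Complete Decomposition of Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that when many independent, stationary coordinates are appended to a family of marginals, the unique scalar field in the complete decomposition of stochastic differential equations comes to act by jumps. The limiting jump diffusion does not depend on the law of the appended coordinates. It jumps when the annealed importance weight falls to a uniform threshold, and it has the smallest expected number of jumps compatible with the marginals.

## 1 Introduction

Annealed sampling [3, 4] and generative modelling [5] both start from a path of densities $p(x,t)$ and ask for dynamics that follow it. Duffield [1], extending the stationary recipe of [2], writes every stochastic differential equation (SDE) with these marginals as

$$
dX=\frac{\nabla_x[\phi p]}{p}\,dt+c\,dt+\sqrt{2D}\,dW,\qquad c=\frac{\nabla_x\cdot[(D+Q)p]}{p}. \tag{1}
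$$

Here $D$ is positive-semidefinite and $Q$ is skew-symmetric, and both are free. The scalar field $\phi$ is determined by

$$
\partial_tp=-\Delta_x[\phi p],\qquad \phi p\to0\ \text{ as }|x|\to\infty. \tag{2}
$$

One use proposed in [1] is the design of dynamics on an extended space. The simplest extension appends independent coordinates $y_1,\dots,y_n$ with a fixed density $q$. This also models a high-dimensional distribution in which only a few directions evolve.

The fields $D$ and $Q$ extend by padding with zeros. The field $\phi$ does not extend in this way, because the Laplacian in (2) also differentiates $q$. Coordinates that carry no information therefore change the motion of $x$. *What does $\phi$ do to the original coordinates when there are many auxiliary ones?*

We prove that as $n\to\infty$ the original coordinates converge to a jump diffusion, which is the same for every $q$:

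- Between jumps, it follows (1) with the $\phi$ term deleted.
- It jumps whenever the weight $\exp\int_0^t\partial_t\log p(X_r,r)\,dr$ falls to a uniform random variable drawn once at time zero.
- It lands at a deterministic point, found from the heat flow of the signed density $\partial_tp$.

Theorem 1 gives the convergence. Theorem 2 shows that no other correction by jumps uses fewer of them on average.

## 2 The High-Dimensional Limit

Let $x\in\mathbb R^d$ with $d\ge1$, let $t\in[0,T]$ and let $n\ge3$. The smoothness and growth assumptions (A1)–(A3) of Appendix B hold throughout. Set

$$
p_n(x,y,t)=p(x,t)\prod_{i=1}^nq(y_i),
$$

and let $\phi_n$ be the scalar field of $p_n$ on $\mathbb R^{d+n}$. With $D(x,t)$ and $Q(x,t)$ padded by zeros, (1) becomes

$$
dX^n=\frac{\nabla_x[\phi_np_n]}{p_n}\,dt+c\,dt+\sqrt{2D}\,dW,\qquad
dY^n=\frac{\nabla_y[\phi_np_n]}{p_n}\,dt. \tag{3}
$$

Started from $p_n(\cdot,\cdot,0)$, this system does not explode and has marginals $p_n$ (Appendix B).

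We first describe where the limit jumps to. For $a\ge0$ let

$$
H(\cdot,a,t)=\partial_tp(\cdot,t)*\mathcal N(0,aI).
$$

Freeze $t$ and consider, in the half-space $a\ge0$, the equations

$$
\frac{dx}{ds}=\tfrac12\nabla_xH(x,a,t),\qquad \frac{da}{ds}=-H(x,a,t). \tag{4}
$$

If $\partial_tp(x,t)<0$, the solution from $(x,0)$ enters $a>0$. We write $(\mathcal J_t(x),0)$ for its first return to $a=0$. Lemma 1 in Appendix C shows that it returns for almost every such $x$, and that $\partial_tp>0$ at the point of return.

Now take independent $X_0\sim p(\cdot,0)$, $U\sim\mathrm{Unif}(0,1)$ and a Brownian motion $W$. Define $X$ by

$$
\begin{aligned}
dX_t&=c(X_t,t)\,dt+\sqrt{2D(X_t,t)}\,dW_t&&\text{while }\Lambda_t>U,\\
X_t&=\mathcal J_t(X_{t-})&&\text{when }\Lambda_t=U,
\end{aligned}
\qquad
\Lambda_t=\exp\int_0^t\frac{\partial_tp}{p}(X_r,r)\,dr. \tag{5}
$$

Neither $\Lambda$ nor $U$ is ever reset. Since $\partial_tp>0$ at a landing point, $\Lambda$ rises above $U$ immediately after each jump.

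> **Theorem 1.** The process (5) is almost surely well defined on $[0,T]$ and has finitely many jumps. For every auxiliary density $q$ satisfying (A3), the finite-dimensional distributions of $X^n$ converge to those of $X$ as $n\to\infty$.

*Outline.* The proof is in Appendix D. It rests on writing $\phi_np_n$ as an integral over the heat flow of $\partial_tp_n$, and treating the heat time $a$ as a parameter to be estimated from $y_1,\dots,y_n$.

When $y$ looks like a sample taken at a heat time $a>0$, the law of large numbers reduces the motion to (4). Such $y$ have vanishing probability, so this motion takes vanishing time. When $y$ is typical, the integral is dominated by $a$ of order $n^{-1/2}$. Local asymptotic normality then shows that the normal quantile of the score statistic for $a$ evolves as $U/\Lambda_t$, whatever $q$ is.

The limit also solves an optimization problem, although none was used to define $\phi_n$.

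> **Theorem 2.** For each $t$, $X_t$ has density $p(\cdot,t)$, and $U/\Lambda_t$ is uniform on $(0,1)$ and independent of $X_t$. The expected number of jumps is
> $$\frac12\int_0^T\!\!\int|\partial_tp(x,t)|\,dx\,dt. \tag{6}$$
> This is the minimum over all processes with marginals $p$ that solve $dZ=c\,dt+\sqrt{2D}\,dW$ between finitely many jumps.

*Proof: marginals and upper bound.* These are established in Steps 3 and 4 of Appendix D.2. ∎

*Proof: lower bound.* Let $Z$ be such a process, with a finite expected number of jumps. Let $\nu^-$ and $\nu^+$ be the intensity measures of $(Z_{\tau-},\tau)$ and $(Z_\tau,\tau)$ over its jump times $\tau$. For $f\in C_c^\infty(\mathbb R^d\times(0,T))$, integration by parts and skew-symmetry of $Q$ give

$$
\int(c\cdot\nabla_xf+D:\nabla_x^2f)\,p\,dx=0.
$$

Taking expectations in Itô's formula therefore yields

$$
0=\iint p\,\partial_tf\,dx\,dt+\int f\,d(\nu^+-\nu^-).
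$$

So $\nu^+-\nu^-=\partial_tp\,dx\,dt$, which forces $\nu^-\ge(\partial_tp)^-dx\,dt$. The last measure has total mass (6), because $\int\partial_tp\,dx=0$. ∎

## 3 Related Work

With $D=Q=0$, equations (1)–(2) are the whole-space form of the construction of Moser [6] and Dacorogna and Moser [7], used for generative modelling in [8]. In the language of [11], the $\phi$ term is a flow that escorts the diffusion with no lag. The treatment in [1] is in a fixed dimension.

The closest limit theorem is that of PFGM++ [9]. There a positive charge is placed on $\{y=0\}\subset\mathbb R^{d+n}$. As $n\to\infty$, its field lines converge to the probability flow ODE of a diffusion model. The observation that many extra dimensions turn the Coulomb kernel into the heat kernel is due to that work, and (4) is the corresponding flow for a signed charge. Transport between opposite charges by conservation of flux is also the basis of [10].

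The limit in [9] is continuous and deterministic, and it is derived using rotational symmetry in $y$. In (3) the charge moves, diffusion is present, and there is no such symmetry unless $q$ is Gaussian. All the probability also sits in a boundary layer at $a=0$, which decides the jump times and has no counterpart in [9]. To our knowledge, neither the jump limit nor its independence of $q$ has been obtained before.

Jumps have often been added to samplers by design. Examples are birth–death dynamics [14], the jump solutions of generator matching [13] and teleporting escorts [12]. Thresholds on importance weights appear in rejection control [15]. A uniform level under a density underlies slice sampling [16], and a related persistent variable triggers the events in [17]. The weight $\Lambda$ is that of [3, 4], written for normalized densities. In Theorem 1 these ingredients emerge from a continuous SDE that contains none of them.

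Our proof uses Le Cam's local asymptotic normality [18] and the superposition principle of [20]. It also uses the device of stretching time so that jumps become continuous arcs, as in [19].

## 4 Some Corollaries

### 4.1 The Auxiliary Coordinates

Although $\phi$ does not respect products, the limit does. Apply Theorem 1 with $(x,y_1)$ as the original variable and $p(x,t)q(y_1)$ as its density. The weight $\Lambda$ is unchanged.

With $q_a=q*\mathcal N(0,a)$, the field (4) in the variables $(x,y_1,a)$ is

$$
\big(\tfrac12q_a\nabla_xH,\ \tfrac12q_a'H,\ -q_aH\big).
$$

Thus $(x,a)$ traces the same curve as before, and $\int_{-\infty}^{y_1}q_a$ is conserved. When $a$ returns to zero, $y_1$ returns to its starting value. Hence $Y^n_{1,t}-Y^n_{1,0}\to0$ in probability for each $t$.

### 4.2 The Deterministic Flow

Let $D=Q=0$, so that (3) is a smooth ODE. Its limit is piecewise constant. The height $p(X_t,t)\,U/\Lambda_t$ is constant between jumps, and by Theorem 2 the pair of position and height is uniform under the graph of $p(\cdot,t)$. A particle waits until the graph comes down to its height. Consequently

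$$
\mathbb P(X\text{ is constant on }[t_1,t_2])=\int\min_{t_1\le t\le t_2}p(x,t)\,dx.
$$

For the linear interpolation $p=(1-t)p_0+tp_1$ on $[0,1]$, this equals $\int\min(p_0,p_1)$. The coupling of $X_0^n$ and $X_1^n$ given by the Dacorogna–Moser map therefore converges to a maximal coupling of $p_0$ and $p_1$.

For an explicit case take $p(\cdot,t)=\mathcal N(t,1)$. Then $H$ is odd about $x=t$, so $\mathcal J_t(x)=2t-x$. Solving (5) gives a staircase:

$$
X_t=X_0+2R\left\lfloor\frac{t-X_0+R}{2R}\right\rfloor,\qquad R=\sqrt{X_0^2-2\log U}.
$$

### 4.3 Denoising Models

Let $p(\cdot,t)=p_{\rm data}*\mathcal N(0,\eta(t)^2I)$, with compactly supported data and smooth $\eta>0$. As noted in [1], $\phi=-\eta\dot\eta$, and (1) with $D=Q=0$ is the probability flow ODE. This remains true if auxiliary coordinates are appended and noised at the same rate. If their law is held fixed instead, Theorem 1 replaces the probability flow by a pure jump process.

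When $p_{\rm data}=\delta_0$, the flow (4) is radial and conserves $\int_{|x'|<|x|}H(x',a,t)\,dx'$. A jump then sends $x$ to the other point on its ray with the same value of $|x|^de^{-|x|^2/2\eta^2}$.

### 4.4 Marginals Without Product Structure

The disappearance of the drift from the typical set needs only concentration of the norm. Let $p$ satisfy (A1) on $\mathbb R^N$ with $N\ge3$. For a unit vector $e$ and a shell $A=\{R_1\le|x|\le R_2\}$, we have

$$
\int_A\left|e\cdot\frac{\nabla[\phi p]}{p}\right|p\,dx\ \le\ \sqrt{\frac{R_2^2-R_1^2}{N}}\ \|\partial_tp\|_{L^1}. \tag{7}
$$

To see this, write the gradient of the Newtonian kernel in polar coordinates about each source point $z$. With $\theta$ uniform on the unit sphere, the left side is at most

$$
\int|\partial_tp(z,t)|\ \mathbb E\Big[\tfrac12|e\cdot\theta|\ \mathrm{length}\big(A\cap(z+\mathbb R\theta)\big)\Big]dz.
$$

Every line meets $A$ in length at most $2\sqrt{R_2^2-R_1^2}$, and $\mathbb E|e\cdot\theta|\le N^{-1/2}$. This proves (7).

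Suppose that $\|\partial_tp\|_{L^1}$ stays bounded as $N\to\infty$, and that a shell with $R_2^2-R_1^2=o(N)$ has probability tending to one. Then each component of the $\phi$ drift tends to zero in probability.

## 5 Discussion

The field $\phi$ is unique once the state space is fixed, but its dynamics depend strongly on that space. With many auxiliary coordinates it leaves a typical particle alone, and moves the required mass by instantaneous jumps.

This has a practical consequence. By Section 4.4, an approximation to the $\phi$ drift can be accurate in each coordinate with high probability and still miss all of the motion. The process (5) is also an exact correction of annealed Langevin dynamics that needs neither weights on its output nor interacting particles. It is not yet an algorithm, since it requires $\mathcal J_t$ and the time derivative of the normalizing constant.

Three questions remain open here. We give no rate of convergence. We do not let $D$ or $Q$ act on the auxiliary block, as they do in underdamped Langevin dynamics. Finally, without product structure we prove only (7), and do not identify a limit.

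## Appendix A: Notation

- The divergence of a matrix field is $[\nabla\cdot M]_i=\sum_j\partial_jM_{ij}$. The positive and negative parts of $g$ are $g^+$ and $g^-$.
- $\mathcal L=\partial_t+c\cdot\nabla_x+D:\nabla_x^2$, where $D:\nabla_x^2=\sum_{i,j}D_{ij}\partial_i\partial_j$.
- $q_a=q*\mathcal N(0,a)$ and $\mathbf q_a(y)=\prod_{i=1}^nq_a(y_i)$.
- $\mathbb P_a$ and $\mathbb E_a$ refer to the density $\mathbf q_a$ on $\mathbb R^n$.
- $\Phi$ is the standard normal distribution function.
- Constants $C$ do not depend on $n$.

## Appendix B: Assumptions

**(A1)** $p$ is smooth and positive on $\mathbb R^d\times[0,T]$, and $\int p\,dx=1$. It and all its derivatives decay faster than any power of $|x|$, uniformly in $t$.

**(A2)** $D$ and $Q$ are smooth, and $\sqrt D$ is locally Lipschitz in $(x,t)$. Both $c$ and $\sqrt D$ grow at most linearly in $x$, uniformly in $t$.

**(A3)** $q$ is a smooth positive density on $\mathbb R$ with moments of all orders. Every derivative of $\log q$ grows at most polynomially.

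For example, $q$ may be a Gaussian mixture, a logistic density or proportional to $e^{-y^4}$. Under (A3) every $y^kq^{(j)}$ is integrable, so $q$ is a Schwartz function.

We use two published results.

**Superposition** [20, Theorem 1.1]. Let a weakly continuous family of probability measures $\rho_t$ solve the Fokker–Planck equation with drift $b$ and diffusion matrix $M$, both locally integrable for $\rho_t\,dt$. Suppose that $(\|M\|+|b\cdot z|)/(1+|z|)^2$ is integrable for $\rho_t\,dt$. Then the martingale problem has a solution with continuous paths on $[0,T]$ and marginals $\rho_t$.

**Local asymptotic normality** [18, Lemma 25.14]. Suppose that $(\sqrt{q_a}-\sqrt q)/a\to\frac12\psi\sqrt q$ in $L^2$ as $a\downarrow0$, and put $\sigma^2=\int\psi^2q$. Then for each $h\ge0$,

$$
\log\frac{\mathbf q_{h/\sqrt n}}{\mathbf q_0}-\frac h{\sqrt n}\sum_{i=1}^n\psi(y_i)+\frac{\sigma^2h^2}2\ \to\ 0\quad\text{in }\mathbb P_0\text{-probability}. \tag{8}
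$$

The first result shows that (3) is well posed. The function $\phi_np_n$ is the Newtonian potential of $\partial_tp_n$, whose heat flow is $H\mathbf q_a$. Hence

$$
\phi_np_n=\frac12\int_0^\infty H(x,a,t)\,\mathbf q_a(y)\,da. \tag{9}
$$

Since $\partial_tp_n$ is a Schwartz function with integral zero, this potential is smooth and its gradient is $O(|z|^{-d-n})$, where $z=(x,y)$. Together with (A1) and (A2), this gives the integrability condition.

By (2), $p_n$ solves the Fokker–Planck equation of (3). So (3) has a solution on $[0,T]$ with marginals $p_n$. It is unique because the coefficients are locally Lipschitz.

## Appendix C: The Jump Map

Let $\mathcal G$ be the set of $(x,t)$ with $\partial_tp(x,t)<0$ for which the solution of (4) from $(x,0)$ returns to $a=0$.

> **Lemma 1.** The set $\mathcal G$ is relatively open and $\mathcal J$ is smooth on it, with $\partial_tp(\mathcal J_t(x),t)>0$. For each $t$, almost every $x$ with $\partial_tp(x,t)<0$ has $(x,t)\in\mathcal G$.

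*Proof.* The field $V=(\frac12\nabla_xH,-H)$ is smooth up to $a=0$, and is bounded with bounded derivatives. It is divergence-free because $\partial_aH=\frac12\Delta_xH$.

Along a solution,

$$
\frac{dH}{ds}=\tfrac12|\nabla_xH|^2-(\partial_aH)H.
$$

So once $H$ is positive it stays positive. A returning solution has $da/ds=-H<0$ at some moment, and therefore $H>0$ at its return. The return is thus transversal, and the implicit function theorem gives the first claim.

Fix $t$ and omit it from the notation. Let $B$ be the set of $x$ with $H(x,0)<0$ whose solution $\gamma_x$ never returns. The map $(x,s)\mapsto\gamma_x(s)$ is injective on $B\times(0,\infty)$. By Liouville's formula its Jacobian has absolute value $|H(x,0)|$. For every $F\ge0$ it follows that

$$
\int_B|H(x,0)|\int_0^\infty F(\gamma_x(s))\,ds\,dx\le\iint F\,dx\,da. \tag{10}
$$

Let $\chi(x,a)=\chi_0(|x|/R)\,\chi_0(a/A)$, where $\chi_0\ge0$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Taking $F=\chi$ in (10) shows that $\liminf_{s\to\infty}\chi(\gamma_x(s))=0$ for almost every $x\in B$. For these $x$,

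$$
\chi(x,0)\le\int_0^\infty|V\cdot\nabla\chi|(\gamma_x(s))\,ds.
$$

Now take $F=|V\cdot\nabla\chi|$ in (10). The heat flow contracts $L^1$, so

$$
\int_B|H(x,0)|\,\chi(x,0)\,dx\le\frac{CA}R\|\nabla_x\partial_tp\|_{L^1}+C\|H(\cdot,A)\|_{L^1}.
$$

Let $R\to\infty$ and then $A\to\infty$. Since $\int\partial_tp\,dx=0$, we have $\|H(\cdot,A)\|_{L^1}\to0$. Thus $B$ is null. ∎

## Appendix D: Proof of Theorem 1

It suffices to work on $[0,T)$. Indeed, choose a smooth $\kappa:[0,T+1]\to[0,T]$ with $\kappa(0)=0$, $\kappa'>0$ on $[0,T)$, $\kappa=T$ on $[T,T+1]$, and $\sqrt{\kappa'}$ smooth. Changing time by $\kappa$ multiplies $D$, $Q$, $\phi_n$ and $H$ by $\kappa'$. It preserves the assumptions and commutes with (3) and (5), and it makes the old endpoint an interior time.

### D.1 Reduction of the Auxiliary Coordinates to One Variable

Put

$$
\psi=\frac{q''}{2q},\qquad\sigma^2=\int\psi^2q\in(0,\infty),\qquad v=\int y^2q,\qquad\Psi_0(a)=\frac1\sigma\int\psi\,q_a.
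$$

Then $\Psi_0(0)=0$ and $\Psi_0'(0)=\sigma$. Also $\Psi_0''(a)=\frac1{4\sigma}\int\psi''''q_a$ grows at most polynomially. For a large integer $K$, the polynomial $\vartheta(a)=Ka^2(1+a^2)^K$ therefore satisfies

$$
\Psi(a):=\Psi_0(a)+\vartheta(a)\ge\sigma a\qquad(a\ge0). \tag{11}
$$

Define functions of $y\in\mathbb R^n$ by

$$
\hat a=\frac{|y|^2}n-v,\qquad S=\frac1{\sigma n}\sum_i\psi(y_i)+\vartheta(\hat a),\qquad\zeta=\sqrt n\,S,\qquad w_n=\Phi(\zeta)+\hat a.
$$

Here $\hat a$ estimates the heat time, and $\zeta$ is a score statistic for testing $a=0$.

Let $\mathcal E=\mathbb R^d\times\mathbb R\times[0,T)$, with coordinates $(x,w,t)$. For $f\in C_c^\infty(\mathcal E)$, apply the space-time generator of (3) to $f(x,w_n(y),t)$ and multiply by $p_n$. By (9) the result is

$$
\mathcal B_nf=p\,\mathbf q_0\,\mathcal Lf+\frac12\int_0^\infty\Big[\mathbf q_a\,\nabla_xH\cdot\nabla_xf+H\,(\nabla\mathbf q_a\cdot\nabla w_n)\,\partial_wf\Big]da.
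$$

We compare it with the operator

$$
\mathcal Af=\begin{cases}
p\,\mathcal Lf-w\,\partial_tp\,\partial_wf,&w\le1,\\[2pt]
\frac12\nabla_xH(x,w-1,t)\cdot\nabla_xf-H(x,w-1,t)\,\partial_wf,&w>1.
\end{cases} \tag{12}
$$

Finally set $\mu_n=\mathbf q_0+\int_0^\infty\mathbf q_a\,da$. For $n\ge3$ this function is finite, positive and continuous.

> **Lemma 2.** (a) The image of $\mu_n\,dy$ under $w_n$ converges vaguely on $\mathbb R$ to Lebesgue measure on $(0,\infty)$.
>
> (b) For $f\in C_c^\infty(\mathcal E)$,
> $$\iiint\big|\mathcal B_nf-\mu_n(y)\,\mathcal Af(x,w_n(y),t)\big|\,dx\,dy\,dt\to0.$$

*Proof.* **Moment bounds.** Let $\ell_a=q_a'/q_a$, and put

$$
\alpha_a=-\frac1n\sum_iy_i\ell_a(y_i),\qquad
\beta_a=-\frac1{2\sigma n}\sum_i\psi'(y_i)\ell_a(y_i)+\vartheta'(\hat a)\,\alpha_a.
$$

Direct differentiation gives

$$
\tfrac12\nabla\mathbf q_a\cdot\nabla w_n=-\mathbf q_a\big[\alpha_a+\sqrt n\,\Phi'(\zeta)\beta_a\big]. \tag{13}
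$$

If $\xi\sim q$ and $Z\sim\mathcal N(0,1)$ are independent, then

$$
\ell_a(\xi+\sqrt aZ)=\mathbb E[\ell_0(\xi)\mid\xi+\sqrt aZ].
$$

So all moments of $\ell_a$ under $q_a$ are bounded uniformly in $a$. Integration by parts gives $-\int y\,q_a'=1$ and $-\frac1{2\sigma}\int\psi'q_a'=\Psi_0'(a)$. The usual moment bound for averages of independent variables, with Hölder's inequality, now yields for each $r\ge1$

$$
\|\hat a-a\|_r+\|S-\Psi(a)\|_r+\|\alpha_a-1\|_r+\|\beta_a-\Psi'(a)\|_r\le\frac{C_r(1+a)^{C_r}}{\sqrt n}, \tag{14}
$$

where the norms are in $L^r(\mathbb P_a)$.

In particular $\sqrt n\,\vartheta(\hat a)\to0$ in $\mathbb P_0$-probability, so $\zeta\Rightarrow\mathcal N(0,1)$ under $\mathbb P_0$. For fixed $a>0$, (11) and (14) give $\zeta\to+\infty$ in $\mathbb P_a$-probability. Hence

$$
w_n\Rightarrow\mathrm{Unif}(0,1)\ \text{ under }\mathbb P_0,\qquad w_n\to1+a\ \text{ in }\mathbb P_a\text{-probability for }a>0. \tag{15}
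$$

**Large heat times.** Fix $L\ge1$ such that the test function vanishes for $w>L$. If $w_n\le L$, then $|y|^2\le n(v+L)$. This ball has volume at most $(2\pi e(v+L))^{n/2}$, and $\mathbf q_a\le(2\pi a)^{-n/2}$. With $A=2e(v+L)$ we obtain

$$
\mathbb P_a(w_n\le L)\le\Big(\frac A{2a}\Big)^{n/2}.
$$

By (13), (14) and Cauchy–Schwarz, the range $a>A$ contributes at most

$$
C\sqrt n\int_A^\infty(1+a)^C\Big(\frac A{2a}\Big)^{n/4}da\to0
$$

to each integral in the lemma. We may therefore restrict to $a\le A$. Part (a) then follows from (15) and bounded convergence.

**Heat times of order one.** Write $\simeq$ for equality up to an error tending to zero in $L^1(dy)$, uniformly in $(x,t)$. By (14), (15) and bounded convergence in $a$,

$$
\mathbf q_0\,\mathcal Af\simeq\mathbf q_0\big[p\,\mathcal Lf-\Phi(\zeta)\,\partial_tp\,\partial_wf\big],
$$

$$
\int_0^A\mathbf q_a\,\mathcal Af\,da\simeq\int_0^A\mathbf q_a\Big[\tfrac12\nabla_xH(x,a,t)\cdot\nabla_xf-\alpha_aH(x,a,t)\,\partial_wf\Big]da.
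$$

Comparing these with $\mathcal B_nf$ through (13), part (b) reduces to

$$
\int_0^AH(x,a,t)\,\sqrt n\,\Phi'(\zeta)\,\beta_a\,\mathbf q_a\,da\ \simeq\ \partial_tp\;\Phi(\zeta)\,\mathbf q_0. \tag{16}
$$

**Heat times of order $n^{-1/2}$.** We first check the hypothesis of (8). As with $\ell_a$, the function $q_a''/(2q_a)$ is a conditional expectation of $\psi(\xi)$. Hence $\|\partial_a\sqrt{q_a}\|_{L^2}\le\sigma/2$, and the quotients $(\sqrt{q_a}-\sqrt q)/a$ have norm at most $\sigma/2$. They converge pointwise to $\frac12\psi\sqrt q$, whose norm is exactly $\sigma/2$. They therefore converge in $L^2$.

Substitute $a=h/\sqrt n$ in (16), and fix $h$. By (8),

$$
\frac{\mathbf q_a}{\mathbf q_0}-e^{\sigma h\zeta-\sigma^2h^2/2}\to0\quad\text{in }\mathbb P_0\text{-probability}.
$$

The ratios $\mathbf q_a/\mathbf q_0$ are nonnegative with mean one, and their limit in law has mean one. They are thus uniformly integrable. The function

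$$
\Phi'(\zeta)\,e^{\sigma h\zeta-\sigma^2h^2/2}=\Phi'(\zeta-\sigma h)
$$

is bounded, so $\Phi'(\zeta)\mathbf q_a\simeq\Phi'(\zeta-\sigma h)\mathbf q_0$. Moreover $\mathbb E_a|\beta_a-\sigma|\to0$ by (14), and $H(x,a,t)\to\partial_tp(x,t)$ uniformly. For each fixed $h$ we conclude that

$$
H\,\Phi'(\zeta)\,\beta_a\,\mathbf q_a\simeq\partial_tp\;\sigma\,\Phi'(\zeta-\sigma h)\,\mathbf q_0. \tag{17}
$$

It remains to integrate over $h$. For $a=h/\sqrt n\le A$, (11) gives $\sqrt n\,\Psi(a)\ge\sigma h$, while (14) bounds $\zeta-\sqrt n\,\Psi(a)$ in $L^4(\mathbb P_a)$. Markov's inequality gives $\mathbb E_a[\Phi'(\zeta)^2]\le C(1+h)^{-4}$. By Cauchy–Schwarz, and by Markov's inequality under $\mathbb P_0$,

$$
\mathbb E_a\big[\Phi'(\zeta)|\beta_a|\big]\le\frac C{(1+h)^2},\qquad\mathbb E_0\big[\Phi'(\zeta-\sigma h)\big]\le\frac C{(1+h)^2}.
$$

The second bound holds for all $h\ge0$. Dominated convergence therefore lets us integrate (17). Since

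$$
\int_0^\infty\sigma\,\Phi'(\zeta-\sigma h)\,dh=\Phi(\zeta),
$$

we obtain (16). ∎

The constant $\sigma$, the last remaining trace of $q$, cancels in this final integral.

### D.2 Convergence of the Processes

**Step 1: stretching time.** Introduce the clock

$$
ds=\frac{\mu_n(Y^n_t)}{p_n(X^n_t,Y^n_t,t)}\,dt.
$$

Let $\Gamma^n_s$ be the triple $(X^n_t,w_n(Y^n_t),t)$ read in this clock. We view it as a continuous path in the one-point compactification $\mathcal E^*$ of $\mathcal E$, resting at infinity once $t=T$. Because (3) has marginals $p_n$, every $F\ge0$ satisfies

$$
\mathbb E\int F(X^n,Y^n,t)\,ds=\iiint F\,\mu_n\,dx\,dy\,dt. \tag{18}
$$

For $f\in C_c^\infty(\mathcal E)$, Itô's formula gives

$$
f(\Gamma^n_s)=f(\Gamma^n_0)+\int_0^s\mathcal Af(\Gamma^n_r)\,dr+M^n_s+e^n_s. \tag{19}
$$

Here $e^n$ is the time integral of $\mathcal B_nf/\mu_n-\mathcal Af$. By (18) and Lemma 2(b), $\mathbb E\sup_s|e^n_s|\to0$. The continuous martingale $M^n$ satisfies

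$$
\frac{d\langle M^n\rangle}{ds}=2\,\frac{p\,\mathbf q_0}{\mu_n}\,\nabla_xf^\top D\,\nabla_xf\le C.
$$

Since $\mathcal Af$ is bounded, the processes $f(\Gamma^n)$ are tight. Countably many such $f$ separate the points of the compact space $\mathcal E^*$, so $\Gamma^n$ is tight in $C([0,\infty),\mathcal E^*)$.

Let $\Gamma=(x_s,w_s,t_s)$ be a subsequential limit. By (18), Lemma 2(a) and Fatou's lemma,

$$
\mathbb E\int_0^\infty F(\Gamma_s)\,ds\le\iiint_{w>0}F\,dx\,dw\,dt. \tag{20}
$$

This holds first for $0\le F\in C_c(\mathcal E)$, and hence for all Borel $F\ge0$ on $\mathcal E$.

In particular $\Gamma$ spends no time on $\{w=1\}$, the only set where $\mathcal Af$ can be discontinuous. We may therefore pass to the limit in (19). Thus $\Gamma$ solves the martingale problem for $\mathcal A$. By (15), its initial law is that of $(X_0,U,0)$.

**Step 2: identifying the limit.** Until $\Gamma$ leaves $\mathcal E$, (12) gives

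$$
\frac{dw}{ds}=-\min(w,1)\,H\big(x,(w-1)^+,t\big). \tag{21}
$$

The right side is continuous, so $w_s$ is continuously differentiable. From a point with $w=1$, the path therefore enters $\{w>1\}$ at once if $\partial_tp<0$, and enters $\{w<1\}$ at once if $\partial_tp>0$.

On each side, (12) is the generator of an equation whose coefficients are locally Lipschitz up to $w=1$. This determines the law of the path until its next visit to $w=1$.

- On $\{w<1\}$ we have $dt=p\,ds$. In the clock $t$, the variable $x$ solves the SDE in (5), which does not explode by (A2), and $dw=-w\,(\partial_tp/p)\,dt$.
- On $\{w>1\}$ the variable $t$ is constant, and $(x,w-1)$ solves (4).

Call an arrival at $w=1$ from below a *hit*. After a hit at $(x,t)\in\mathcal G$, the path follows (4) to $\mathcal J_t(x)$. By Lemma 1 it then re-enters $\{w<1\}$.

By induction on the hits, $\Gamma$ read in the clock $t$ has the law of $(X_t,U/\Lambda_t,t)$ for as long as (5) is defined. That construction can fail before time $T$ only through a hit outside $\mathcal G$ or through infinitely many hits.

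**Step 3: counting the hits.** Let $\nu$ be the intensity measure of the points $(x,t)$ of these successive hits, including a final hit outside $\mathcal G$ if there is one. Take $0\le g\in C_c(\mathbb R^d\times[0,T))$.

For small $\delta$, each hit is preceded by a passage from $w=1-\delta$ to $w=1$, on a time interval that shrinks to the hit as $\delta\to0$. Hence

$$
\sum_{\text{hits}}g\le\liminf_{\delta\to0}\frac1\delta\int g(x_s,t_s)\Big(\frac{dw}{ds}\Big)^+\mathbf 1_{\{1-\delta<w_s<1\}}\,ds,
$$

where the integral runs until $\Gamma$ leaves $\mathcal E$. By (21), $(dw/ds)^+\le(\partial_tp)^-$ in this strip. Fatou's lemma and (20) give

$$
\nu\le(\partial_tp)^-\,dx\,dt. \tag{22}
$$

The measure on the right is finite, and by Lemma 1 it is carried by $\mathcal G$. So almost surely there are finitely many hits, and all of them lie in $\mathcal G$.

The process (5) is therefore defined on all of $[0,T)$, and every subsequential limit $\Gamma$ describes it. Inequality (22) is also the upper bound in Theorem 2.

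**Step 4: returning to the original clock.** By Skorokhod's representation theorem, assume that $\Gamma^n\to\Gamma$ locally uniformly, almost surely, along the subsequence. Fix $t<T$. By (22), $t$ is almost surely not a jump time. The last coordinate of $\Gamma$ is then strictly increasing near the moment $s$ at which it reaches $t$.

The last coordinate of $\Gamma^n$ is increasing, so the moment at which it reaches $t$ converges to $s$. Thus, almost surely,

$$
\big(X^n_t,\,w_n(Y^n_t)\big)\to\big(X_t,\,U/\Lambda_t\big). \tag{23}
$$

This holds simultaneously at any finite set of times, and the limit law does not depend on the subsequence. Theorem 1 follows.

Finally, $X^n_t\sim p(\cdot,t)$ and $Y^n_t\sim\mathbf q_0$ are independent. By (15) and (23), the pair $(X_t,U/\Lambda_t)$ has law $p(\cdot,t)\otimes\mathrm{Unif}(0,1)$. This is the remaining claim of Theorem 2. ∎
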